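\documentclass[a4paper,12pt,twoside]{article}
\title{Asymptotic Equivalence of Capital Gains Taxes and Transaction Costs for Long Holding Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts,amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
{\theorembodyfont{\normalfont}
\newtheorem{Rem}[theorem]{Remark}
}
\newcommand{\exit}{\hfill\mbox{$\square$}}
\newenvironment{proof}{\noindent\textit{Proof.}}{\exit\medskip}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dex}{\Delta^{\rm ex}}
\newcommand{\Dtc}{\Delta^{\rm tc}}
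\newcommand{\Dnc}{\Delta^{\rm nc}}
\newcommand{\ok}{\overline{\kappa}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\os}{\overline{\sigma}}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
We study a long-run investor with constant relative risk aversion in a Black--Scholes market with a positive interest rate and any number of correlated stocks. She can neither borrow nor sell short. Realized gains are taxed at a fixed rate, with the exact tax basis, tax credits, and wash sales. We prove that the loss of growth caused by the tax is asymptotically equal to the loss caused by explicit proportional transaction costs, whenever one of the two losses tends to zero. The convergence is uniform over all markets with bounded volatilities. It persists without tax credits if the investor's shadow interest rate exceeds the bank rate by a fixed margin. Without any asymptotics, and also for the average basis and the first-in-first-out rule, we determine the loss up to dimension-free constants. It is of the order $1/H$, where $H$ is the longest horizon over which a buy-and-hold portfolio retains half of the frictionless certainty equivalent.
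\end{abstract}

\section{Introduction}

A capital gains tax falls due when an asset is sold, and so it discourages rebalancing much as a transaction cost does. But the amount depends on the purchasing price of the particular share. It is close to zero for a share bought a moment ago, and it is negative after a loss. Under the exact tax basis the investor chooses which shares to sell, and the whole list of purchasing prices becomes a state variable. This paper asks what such a tax costs an investor who uses all of these possibilities optimally.

K\"uhn, Surya, and Ulbricht~\cite{ksu} point out the difficulty of this problem and isolate one of its decisions: the time at which a risk neutral investor sells one share. They obtain a free boundary and show that the right to time the tax gains value with the volatility of the stock. For the full problem, Dybvig and Koo~\cite{dk} and DeMiguel and Uppal~\cite{du} solve discrete time programs whose size is exponential in the number of periods. Haugh, Iyengar, and Wang~\cite{hiw} and Schaller, Cederberg, and Boyd~\cite{scb} evaluate approximate policies numerically. K\"uhn and Ulbricht~\cite{ku} construct the tax payments of continuous time strategies, and Dimitrov and K\"uhn~\cite{dimk} prove the existence of optimal strategies in discrete time when losses can only be carried forward. Optimization in continuous time has mostly been carried out for one stock, either with the average basis (Ben Tahar, Soner, and Touzi~\cite{bst}, Cai, Chen, and Dai~\cite{ccd}, Bian et al.~\cite{bcdq}) or with the first-in-first-out rule and a deterministic price (Jouini, Koehl, and Touzi~\cite{jkt}).

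We treat the full problem for a long-run investor with constant relative risk aversion who can neither borrow nor sell short. The market is of Black--Scholes type, with a positive interest rate, bounded volatilities, and arbitrary dimension and correlations. The tax rate~$\alpha$ is fixed, and wash sales are allowed. The main result concerns markets in which the tax costs little growth, which turn out to be the markets in which some portfolio can be held for a long time. There, the optimal loss of growth is asymptotically the same as in a market without taxes in which a sale of a stock with volatility~$\sigma$ yields the fraction
\begin{equation}\label{intro}
\Big(1+\frac{\alpha}{1-\alpha}\,\frac{2r}{2r+\sigma^2}\Big)^{-1}
\end{equation}
of its price. Here, $r$ is the investor's shadow interest rate. Thus, the purchasing prices drop out. What remains is the classical problem of Taksar, Klass, and Assaf~\cite{tka}, Dumas and Luciano~\cite{dl}, and Akian, Sulem, and Taksar~\cite{ast}. The cost~(\ref{intro}) is read off a perpetual version of the selling problem of~\cite{ksu}. As a consequence, in every market of our class, buying a fixed portfolio and liquidating it periodically is optimal up to a dimension-free factor in the loss of growth.

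Taxes have been related to transaction costs before. Leland~\cite{leland} models the tax as an additional cost of selling. Cadenillas and Pliska~\cite{cp} obtain a tractable growth problem by taxing the whole portfolio at every trade. K\"uhn~\cite{kuehn} rewrites the discrete time tax model exactly as a transaction costs model, with new fictitious securities for each purchasing date. In contrast, we keep the original assets, identify the cost, and prove that no management of tax lots can beat it at leading order. The value of realizing losses that enters~(\ref{intro}) is of the kind computed by Constantinides~\cite{con}, but we do not need his market for short sale contracts.

The proof converts strategies of either market into strategies of the other. The converted strategy deviates from the original one during finitely many units of time, and these times may be chosen by the investor in an unfavorable way. To deal with this, we add an unobserved Brownian motion, a device used in \cite[Proposition~2.4]{ksu} to compare volatilities. Nelson's hypercontractivity~\cite{nelson} then shows that the deviations are negligible, uniformly in the dimension. The underlying principle, that rare events are unstable under noise, is familiar from Kahn, Kalai, and Linial~\cite{kkl}.

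Section~\ref{sec:form} contains the model and the main results, Theorems~\ref{theo:main} and~\ref{theo:order}, followed by two explicit examples. Section~\ref{sec:method} sets up the method, and Section~\ref{sec:proofs} gives the proofs.

\section{Formulation of the Problem and Main Results}\label{sec:form}

Fix a tax rate $\alpha\in(0,1)$, a risk aversion $\gamma>0$, an after-tax interest rate $\mu_0>0$, and a bound $\os<\infty$. A constant is called \emph{uniform} if it depends on the market and the investor only through these four numbers. A market consists of a standard Brownian motion $B$ of any finite dimension, its filtration $(\mathcal F_t)$, and prices
\begin{equation}\label{prices}
dS^i_t=S^i_t(\mu_i\,dt+\sigma_i\cdot dB_t),\quad S^i_0=1,\quad i=0,\ldots,n.
\end{equation}
Asset $0$ is the bank account, with $\sigma_0=0$. The other assets are stocks, with $\mu_i\in\mathbb R$ and $0<|\sigma_i|\le\os$. The investor has the utility function $u(y)=(y^{1-\gamma}-1)/(1-\gamma)$, read as $\log y$ for $\gamma=1$. We write $\CE(Y)=u^{-1}(\E[u(Y)])$ for the certainty equivalent.

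If stocks were not taxed, the optimal growth rate of the certainty equivalent would be
\begin{equation}\label{merton}
g:=\max\Big\{\sum_{i=0}^n\pi_i\mu_i-\frac\gamma2\Big|\sum_{i=0}^n\pi_i\sigma_i\Big|^2\ \Big|\ \pi_i\ge0,\ \sum_{i=0}^n\pi_i=1\Big\}.
\end{equation}
Let $\pi$ be a maximizer. The vector $\lambda:=\sum_i\pi_i\sigma_i$ is unique by strict concavity. The \emph{shadow interest rate} is the multiplier of the budget constraint,
\[
r:=\max_{0\le i\le n}(\mu_i-\gamma\,\sigma_i\cdot\lambda)\ge\mu_0 .
\]
The maximum is attained at every $i$ with $\pi_i>0$. So $r=\mu_0$ if $\pi$ uses the bank account, and $r>\mu_0$ means that the investor would like to borrow. We put $\kappa_0:=0$ and
\begin{equation}\label{kappa}
\kappa_i:=\log\Big(1+\frac{\alpha}{1-\alpha}\,\frac{2r}{2r+|\sigma_i|^2}\Big),\quad i=1,\ldots,n.
\end{equation}
For all stocks, $\uk\le\kappa_i\le\ok:=-\log(1-\alpha)$ with a uniform constant $\uk>0$.

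As in~\cite{dk}, a \emph{strategy} on $[0,T]$ consists of finitely many deterministic dates $0=t_0<t_1<\dots$, the last of which is $T$, and of $\mathcal F_{t_l}$-measurable random variables $\varphi^i_{k,l}\ge0$, $k\le l$, which are nonincreasing in $l$ and vanish for $t_l=T$. The units of asset~$i$ bought at~$t_k$ form a \emph{lot}, and $\varphi^i_{k,l}$ of them are still held after trading at~$t_l$. The investor chooses the dates and their number. She starts with one monetary unit. At each date, she first sells and then invests the proceeds. The proceeds at~$T$ are her terminal wealth~$W_T$. Withdrawals from the bank account are free. For stocks, we compare five rules.
\begin{itemize}
\item[(ex)] \emph{Exact tax basis.} A share with purchasing price $P$ that is sold at price $x$ yields $L(x,P):=(1-\alpha)x+\alpha P$.
\item[(av)] \emph{Average basis.} As (ex), but all lots of a stock are reduced in the same proportion.
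\item[(fifo)] \emph{First-in-first-out.} As (ex), but the oldest lots of a stock are sold first.
\item[(nc)] \emph{No tax credits.} As (ex), but the tax at a date is $\alpha$ times the positive part of the net gain realized on stocks at this date.
\item[(tc)] \emph{Transaction costs.} A share of stock $i$ that is sold at price $x$ yields $e^{-\kappa_i}x$.
\end{itemize}
Under each rule, the loss of growth, or \emph{drag}, is
\begin{equation}\label{drag}
\Delta:=g-\lim_{T\to\infty}\frac1T\log\sup\CE(W_T),
\end{equation}
where the supremum is over all strategies on $[0,T]$. A superscript indicates the rule. Admitting limits in probability of terminal wealths, which is how continuous trading arises in~\cite{ku}, would not change the supremum (see Section~\ref{sec:method}).

\begin{prop}\label{prop:basic}
The limit in (\ref{drag}) exists under each rule, and $\Delta\in[0,\infty)$. The drags under (av), (fifo), and (nc) are at least $\Dex$. Under (ex) and (tc), for all $T>0$,
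\begin{equation}\label{finite}
(1-\alpha)e^{(g-\Delta)T}\le\sup\CE(W_T)\le e^{(g-\Delta)T}.
\end{equation}
\end{prop}

Thus, under these two rules the drag also describes every finite horizon up to the factor $1-\alpha$. The next theorem is the main result.

\begin{theorem}\label{theo:main}
For every $\eps>0$, there is a uniform $\delta>0$ such that the following holds in every market with $\min(\Dex,\Dtc)\le\delta$.
\begin{itemize}
\item[(a)] One has $|\Dex-\Dtc|\le\eps\Dtc$.
\item[(b)] If $r\ge\mu_0+\eps$, one also has $|\Dnc-\Dtc|\le\eps\Dtc$.
\end{itemize}
\end{theorem}

\begin{Rem}
The threshold $\delta$ does not depend on the number of stocks, their expected returns, or their correlations. The value of $\delta$ that the proof yields is far too small for numerical use, so the result is an asymptotic one.

Part~(b) also covers the rule that net losses are carried forward against later gains on stocks. Under this rule, each tax payment is at most the one under (nc), and the accumulated payments are at least those under (ex). Since differences can be kept in the bank account, the optimal value lies between those of (nc) and (ex).
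\end{Rem}

To see when the drag is small, define the \emph{half-life of buy-and-hold} by
\[
H:=\sup\Big\{T>0\ \Big|\ \CE\Big(\sum_{i=0}^np_iS^i_T\Big)\ge\tfrac12e^{gT}\ \text{for some probability vector }p\Big\}\in(0,\infty].
\]
It involves neither taxes nor dynamic trading.

\begin{theorem}\label{theo:order}
There is a uniform $c_0>0$ such that in every market and under each of the five rules
\[
\frac{c_0}{H}\le\Delta\le\frac{\ok+\log2}{H}.
\]
The upper bound is obtained from strategies that periodically sell everything and buy a fixed portfolio.
\end{theorem}

So Theorem~\ref{theo:main} is about markets with a long half-life. This occurs, e.g., if there are many stocks or if the stocks are highly correlated. Both cases appear in the one-factor market
\begin{equation}\label{factor}
dS^i_t=S^i_t(\mu\,dt+\nu\,dB^0_t+\sigma\,dB^i_t),\quad i=1,\ldots,n,
\end{equation}
with independent $B^0,\ldots,B^n$, $\sigma>0$, and $\mu-\gamma\nu^2>\mu_0$. For small $\sigma^2/n$, the portfolio $\pi$ has equal weights in the stocks and $r=\mu-\gamma\nu^2-\gamma\sigma^2/n$. All stocks have the same cost~$\kappa$, given by (\ref{kappa}) with $|\sigma_i|^2=\nu^2+\sigma^2$.

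\begin{prop}\label{prop:examples}
Consider the market (\ref{factor}), all parameters not mentioned being fixed.

(i) As $n\to\infty$, under each of the five rules,
\[
\Delta\sim\frac{\kappa\,\sigma^2}{2\log n}.
\]

(ii) Let $n=2$ and $\gamma=1$. As $\sigma\to0$, under (ex), (nc), and (tc),
\[
\Delta\sim\frac{\sigma^2}4\tanh^2\frac z2,\quad\text{where $z>0$ solves }\sinh z-z=\kappa.
\]
\end{prop}

The time $2\log n/\sigma^2$ in (i) is the freezing point of Derrida's random energy model~\cite{derrida,bbm}; see~\cite{bbl} for its role in growth models with redistribution. The transaction costs problem behind (ii) is that of~\cite{tka}. Apart from (i), we do not determine the drags under (av) and (fifo) beyond Theorem~\ref{theo:order}.

\begin{Rem}[Volatility and the tax-timing option]
Without the realization of losses, a share held for a long time would eventually lose the fraction $\alpha$ of its price. The timing option lowers this to $1-e^{-\kappa_i}$. For $\alpha=0.3$, $r=0.03$, and $|\sigma_i|=0.25$, this is about $17\%$. For given~$r$, the cost $\kappa_i$ decreases in the volatility, in agreement with \cite[Proposition~2.4]{ksu}. But a risk averse investor has to sell more often when stocks drift apart faster. In Proposition~\ref{prop:examples}(i), the limit of $\kappa\sigma^2/2$ decreases in the common volatility~$\nu$ and \emph{increases} in the idiosyncratic volatility~$\sigma$.
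\end{Rem}

\section{Method of solution}\label{sec:method}

Let $V$ be the value of the untaxed portfolio with constant weights $\pi$ and $V_0=1$. We pass to the measure with density $V_T^{1-\gamma}/\E[V_T^{1-\gamma}]$ and to its Brownian motion $B_t-(1-\gamma)\lambda t$. \emph{From now on, $\PP$, $\E$, $\CE$, and $B$ refer to these objects.} The original certainty equivalent of $W_T$ equals $e^{gT}\CE(W_T/V_T)$. With
\[
a_i:=\sigma_i-\lambda,\qquad \eta_i:=r-\mu_i+\gamma\,\sigma_i\cdot\lambda\ge0,
\]
one has
\begin{equation}\label{deflated}
M^i_t:=\frac{S^i_t}{V_t}=e^{a_i\cdot B_t-|a_i|^2t/2-\eta_it},\qquad \frac1{V_t}=e^{-\lambda\cdot B_t-|\lambda|^2t/2-rt}.
\end{equation}
At least one $\eta_i$ vanishes, and $\eta_0=r-\mu_0$. Amounts divided by $V$ are called \emph{deflated}.

Let $Y_t$ be the deflated liquidation value of the portfolio after trading at $t$, with $Y_{0-}=1$ and $Y_T=W_T/V_T$. Under each rule, $Y$ is a positive right-continuous supermartingale with
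\begin{equation}\label{jumps}
(1-\alpha)Y_{t-}\le Y_t\le Y_{t-}.
\end{equation}
Indeed, between two dates, $Y$ is a positive linear combination of the processes~(\ref{deflated}). Under (nc), it is the minimum of two such combinations, the market value and the value under (ex), and a trade leaves one of them unchanged. This description also shows that $\sup Y$ and $\sup1/Y$ have all moments. Since $\E[Y_T]\le1$, the variables $u(Y_T)^+$ are uniformly integrable, and Fatou's lemma gives the statement on limits in probability made after~(\ref{drag}). We put $c(T):=\sup\log\CE(Y_T)\le0$, so that $\Delta=-\lim c(T)/T$.

Next, we value a single share. Let $\mathcal L_if:=\frac12|\sigma_i|^2x^2f''+rxf'-rf$. If $f'$ is locally Lipschitz, It\^o's formula yields, with all functions evaluated at $x=S^i_t$,
\begin{equation}\label{ito}
d\Big(\frac{f(S^i_t)}{V_t}\Big)=\frac1{V_t}\Big[(\mathcal L_if-\eta_ixf')\,dt+(xf'\sigma_i-f\lambda)\cdot dB_t\Big].
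\end{equation}
With $q:=2r/|\sigma_i|^2$, define for $P\ge0$
\begin{equation}\label{psi}
\Psi_i(x,P):=\begin{cases}L(x,P)&\text{if }x\le P,\\[1mm]
\big(1-\frac{\alpha}{1+q}\big)x+\frac{\alpha}{1+q}P(P/x)^{q}&\text{if }x>P.\end{cases}
\end{equation}
This function solves the free boundary equations of a perpetual selling problem: $\mathcal L_i\Psi_i=0$ above the boundary, with smooth fit to $L$. The boundary is placed at the purchasing price, so that a new share is worth exactly what it costs. The slope at infinity then determines~$\kappa_i$. By direct calculation, $\Psi_i$ is $C^1$ and convex in $x$, and
\begin{gather}
L\le\Psi_i\le\max(x,P),\qquad 0\le x\,\partial_x\Psi_i\le\Psi_i,\label{psi1}\\
\mathcal L_i\Psi_i=-\alpha rP1_{\{x<P\}},\qquad\mathcal L_iL=-\alpha rP,\label{psi2}\\
\Psi_i(x,0)=e^{\kappa_i}L(x,0),\qquad0\le\Psi_i(x,P)-\Psi_i(x,0)\le\alpha P.\label{psi3}
\end{gather}

A \emph{generalized strategy} may trade at a bounded number of stopping times and may be adapted to any filtration in which $B$ is a Brownian motion. We denote its deflated terminal wealth by $\widehat Y_T$. The following lemma splits a portfolio into chains of single purchases and sales.

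\begin{lem}\label{lem:single}
(i) Under (ex) or (tc), for every strategy, there is a generalized strategy that holds a single lot at any time and satisfies $\E[\widehat Y_T\,|\,B]=Y_T$.

(ii) Under (ex), (nc), or (tc), for every generalized strategy and every $b>0$,
\[
\sup\E[u(Y_T+b)]\ge\E\big[u(\E[\widehat Y_T\,|\,B]+b)\big].
\]
Under (tc), both constructions use only assets that the given strategy uses.
\end{lem}
\begin{proof}
(i) Use independent lotteries. If the lot $(i,k)$ is held before $t_l$, sell it completely with probability $1-\varphi^i_{k,l}/\varphi^i_{k,l-1}$. Invest all available money in one asset $j$, drawn with probability proportional to $\varphi^j_{l,l}S^j_{t_l}$. Since proceeds are linear in the amounts sold, induction on $l$ shows that the conditional expectations of the holdings given $B$ are the $\varphi^i_{k,l}$.

(ii) If the dates are deterministic, take conditional expectations of the holdings given~$B$. They are adapted to $(\mathcal F_t)$ because $B$ is a Brownian motion in the larger filtration. Proceeds are linear in the amounts sold, and concave under (nc), where a surplus is put into the bank account. This gives a strategy with $Y_T\ge\E[\widehat Y_T\,|\,B]$. In general, postpone each trade to the next point of a grid, selling the same fractions of the lots and splitting the proceeds in the same proportions. (If two trades collide, stop trading until $T$.) As prices are continuous, the terminal wealth converges a.s.\ when the mesh tends to zero. Now apply Fatou's lemma, first conditionally and then to $u(\cdot+b)\ge u(b)$.
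\end{proof}

A \emph{weighted path} $(\Q,X,w)$ with drift $\theta$ consists of a filtered space with probability measure~$\Q$, a bounded progressive process $\theta$, a process $X$ on $[0,T]$ such that $X-\int\theta\,dt$ is a Brownian motion, and a random variable $w\in[0,1]$. Its \emph{density} $D$ with respect to Wiener measure~$\W$ is defined by $\E_\Q[wF(X)]=\int FD\,d\W$ for bounded $F$. Put
\[
\cE^\theta:=\exp\Big(\int_0^T\theta_t\cdot dX_t-\frac12\int_0^T|\theta_t|^2dt\Big).
\]
By Girsanov's theorem, $X$ is a Brownian motion under $d\PP=d\Q/\cE^\theta$, so that it can drive the market, and
\begin{equation}\label{density}
\E[w\cE^\theta\,|\,X]=D(X).
\end{equation}
Conversely, a terminal wealth of the form $w\cE^\theta$ defines a weighted path with $X=B$ and $d\Q=\cE^\theta d\PP$. For instance, a single-lot strategy under (tc) that holds asset $I_t$ at time $t$ has this form with
\begin{equation}\label{tcpath}
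\theta_t=a_{I_t},\qquad w=\exp\Big(-\int_0^T\eta_{I_t}\,dt-\sum_{\rm lots}\kappa_i\Big).
\end{equation}
For fixed $b>0$, we set $\cJ(\Q,X,w):=\int u(D+b)\,d\W$. Because $u'\le b^{-\gamma}$ on $[b,\infty)$,
\begin{equation}\label{lip}
\Big|\int u(D+b)\,d\W-\int u(D'+b)\,d\W\Big|\le b^{-\gamma}\|D-D'\|_1.
\end{equation}

The plan is to show that, when shares are valued by $\Psi_i$, a taxed strategy looks like (\ref{tcpath}) except on a set of times of bounded length, and that such a set is negligible. For the second point, we use the Ornstein--Uhlenbeck operator
\[
\mathcal T_\rho f(x):=\int f\big(\rho x+\sqrt{1-\rho^2}\,y\big)\,\W(dy),\quad 0<\rho\le1.
\]
It is symmetric on $L^2(\W)$. For $f\ge0$, the inequalities of Nelson~\cite{nelson} and Borell~\cite{borell} state that
\begin{align}
\|\mathcal T_\rho f\|_2&\le\|f\|_{1+\rho^2},\label{nelson}\\
\|\mathcal T_\rho f\|_{p'}&\ge\|f\|_p\quad\text{if }p'\le p<1\text{ and }\rho^2\le\frac{1-p}{1-p'}.\label{borell}
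\end{align}
Here, $\|f\|_p=(\int f^p\,d\W)^{1/p}$, and $\|f\|_0$ is the geometric mean. Note that $\CE=\|\cdot\|_{1-\gamma}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:basic}}

The function $c$ is finite, and it is nonincreasing since $Y$ is a supermartingale. Liquidating at~$T$ and starting anew gives $c(T+T')\ge c(T)+c(T')$. By Fekete's lemma, the limit in (\ref{drag}) exists and, under each rule,
\begin{equation}\label{super}
0\le T\Delta\le-c(T).
\end{equation}
The rules (av) and (fifo) restrict the strategies of (ex). A strategy under (nc) can be copied under (ex), with the credits left in the bank account. This proves the comparison with $\Dex$.

Under (ex) and (tc), whatever can be achieved from a portfolio with liquidation value $y$ can be achieved from the cash amount $e^{\ok}y$. Under (tc), just buy the portfolio. Under (ex), replace a share with price $x$ and purchasing price $P$ by a new share and the deposit $\alpha(P-x)^+$. This costs at most $L(x,P)/(1-\alpha)$ and does not lower later proceeds. Conditioning on $\mathcal F_T$, we obtain $c(T+T')\le c(T)+\ok+c(T')$. Thus, $c+\ok$ is subadditive, and $c(T)+\ok\ge-T\Delta$. Together with (\ref{super}), this is (\ref{finite}).\exit

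\subsection{Proof of Theorem \ref{theo:main}}

For $\eta^\circ>0$, let $\Delta^\circ\ge\Dtc$ be the drag under (tc) when only the assets with $\eta_i\le\eta^\circ$ may be used. The preceding proof and the next lemma apply to this restricted market as well. We compare all drags with $\Delta^\circ$.

\subsubsection{A floor for the terminal wealth}

Our approximations hold in $L^1$ and do not control small values of wealth. The first lemma shows that this does not matter.

\begin{lem}\label{lem:floor}
For every $N\ge1$, there is a uniform $b=b(N)\in(0,1)$ such that, under each rule, the existence of a strategy with $\CE(Y_T+b)\ge e^{-N}$ implies $T\Delta\le N+\ok+2$.
\end{lem}
\begin{proof}
For $x\in[b,1)$, let $\tau_x:=\inf\{t\,|\,Y_t\le x\}\wedge T$ and $p(x):=\E[Y_{\tau_x}^{1-\gamma}1_{\{\tau_x<T\}}]$. By (\ref{jumps}), $Y_{\tau_x}\ge(1-\alpha)x$, and hence $Y_{\tau_x}\ge\frac{1-\alpha}2(Y_{\tau_x}+b)$. Optional sampling and Jensen's inequality give
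\[
\CE(Y_{\tau_x})\ge y:=\tfrac12e^{-N-\ok}.
\]
Round $\tau_x$ up to a grid. If the rounded time is smaller than $T$, liquidate there and continue with a nearly optimal strategy for the remaining time. Put $z:=e^{c(T)}$. Since $c$ is nonincreasing and $u(vz)=u(v)+v^{1-\gamma}u(z)$, letting the mesh tend to zero yields
\begin{equation}\label{renewal}
u(z)\ge u(y)+p(x)u(z).
\end{equation}

It remains to find an $x$ for which $p(x)$ is small. By the conditional Markov inequality, $\PP(\tau_x<T)\le2\PP(Y_T\le2x)\le2\PP(Y_T+b\le3x)$. On $\{\tau_x<T\}$, one has $(1-\alpha)x\le Y_{\tau_x}\le x$. Thus, with a uniform constant $C$,
\begin{align*}
\int_b^1p(x)\frac{dx}x&\le C\int_0^3u'(v)\,\PP(Y_T+b\le v)\,dv=C\,\E\big[(u(3)-u(Y_T+b))^+\big]\\
&\le C\big(3-u(e^{-N})\big),
\end{align*}
where the last step uses $u(v)\le v-1$ and $\E[Y_T]\le1$. The bound does not depend on $b$, whereas $\int_b^1dx/x\to\infty$ as $b\to0$. So for a uniform small $b$, there is an $x$ with $1-p(x)\ge u(y)/u(y/2)\in(0,1)$. Then (\ref{renewal}) gives $z\ge y/2$, and (\ref{super}) completes the proof.
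\end{proof}

\subsubsection{Short changes of the drift}

Let $(\Q,X,w)$ be a weighted path on $[0,T]$ with filtration $(\cG_t)$, drift $\theta$, and $\cG_T$-measurable~$w$. Let $\rho\in(0,1)$, $\bar\rho:=\sqrt{1-\rho^2}$, and $0<\ell<T$. Adjoin two Brownian motions $\beta^1,\beta^2$ and a uniform random variable $U$ on $[0,\ell]$, independent of each other and of $\cG_T$. We shift the path, add noise twice, and rescale:
\begin{gather*}
X^1_t:=X_{U+t}-X_U,\quad X^2:=\rho X^1+\bar\rho\beta^1,\quad X^3:=\rho X^2+\bar\rho\beta^2\quad\text{on }[0,T-\ell],\\
X^*_t:=\rho^2X^3_{t/\rho^4}\quad\text{for }t\le T^*:=\rho^4(T-\ell).
\end{gather*}
For any other process, a star denotes the time change $\theta^*_t:=\theta_{U+t/\rho^4}$, and likewise for random sets of times. Let $\cG^*_t$ be generated by $U$, $\cG_{U+t/\rho^4}$, and $\beta^1,\beta^2$ up to time $t/\rho^4$. In this filtration, $X^*$ has drift~$\theta^*$. Thus, the noise leaves the possible values of the drift unchanged and only shortens the horizon.

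\begin{lem}\label{lem:noise}
Given $b,\rho\in(0,1)$ and $m,\zeta>0$, there is a uniform $\ell$ with the following property. Let $T>\ell$, let $A$ be a $(\cG_t)$-progressive set of times with Lebesgue measure at most $m$, and let $h$ be $(\cG^*_t)$-progressive with $|h|\le2\os1_{A^*}$. Then, there is a measure $\Q^h\sim\Q$ under which $X^*$ has drift $\theta^*+h$ and
\[
\cJ(\Q^h,X^*,w)\ge\cJ(\Q,X,w)-\zeta.
\]
\end{lem}
\begin{proof}
\textit{Step 1 (truncation):} Let $D$ be the density of $(\Q,X,w)$. Choose $K\ge1$ with $K^{-\gamma}\le\zeta/2$, and put $\bar w:=w\min(1,K/D(X))$. Then $(\Q,X,\bar w)$ has density $D\wedge K$, and $u(D+b)-u(D\wedge K+b)\le K^{-\gamma}D$. Each of the above transformations maps Wiener measure to Wiener measure. So the densities of $(\Q,X^1,\bar w)$ and $(\Q,X^*,\bar w)$ are conditional expectations of $D\wedge K$. They are bounded by $K$, and by Jensen's inequality,
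\begin{equation}\label{jensen}
\cJ(\Q,X^*,\bar w)\ge\cJ(\Q,X,\bar w)\ge\cJ(\Q,X,w)-\zeta/2.
\end{equation}

\step{Step 2 (the second noise carries the change of drift):} Put $\tilde h_t:=\rho^2h_{\rho^4t}/\bar\rho$, let $\Lambda$ be the stochastic exponential of $\int\tilde h\cdot d\beta^2$, and set $d\Q^h:=\Lambda_{T-\ell}\,d\Q$. Under $\Q^h$, the drift of $X^*$ is $\theta^*+h$. Let $\mathcal H:=\cG_T\vee\sigma(U,\beta^1)$. Under $\Q$, $\beta^2$ is independent of $\mathcal H$, and hence
\[
\E_\Q[\Lambda_t^2\,|\,\mathcal H]\le\exp(4\os^2m/\bar\rho^2).
\]
Let $F$ be a functional with $|F|\le1$. For a fixed path $x$, write $F(\rho x+\bar\rho\beta^2)$ as its mean plus $\int\psi_t(x)\cdot d\beta^2_t$, with $\psi$ jointly measurable. Then $G_t(x):=\E_\Q[|\psi_t(x)|^2]^{1/2}$ satisfies $\int G_t(x)^2dt\le1$. By It\^o's isometry and the Cauchy--Schwarz inequality,
\begin{align}
\big|\E_\Q[F(X^3)(\Lambda_{T-\ell}-1)\,|\,\mathcal H]\big|&=\Big|\E_\Q\Big[\int_0^{T-\ell}\Lambda_t\,\tilde h_t\cdot\psi_t(X^2)\,dt\,\Big|\,\mathcal H\Big]\Big|\notag\\
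&\le C\int_0^{T-\ell}1_A(U+t)\,G_t(X^2)\,dt,\label{isometry}
\end{align}
where $C$ depends only on $\os,m,\rho$.

\step{Step 3 (the first noise hides the set $A$):} Let $f_t$ be the density of $(\Q,X^1,\bar w1_A(U+t))$, and let $p_t:=\int f_t\,d\W$. Then $f_t\le K$ and $\int p_t\,dt\le m$. Since $U$ is independent of $A$, also $p_t\le m/\ell$. Integrating out $\beta^1$ and using the symmetry of $\mathcal T_\rho$ and (\ref{nelson}), we get
\[
\E_\Q[\bar w1_A(U+t)G_t(X^2)]=\int f_t\,\mathcal T_\rho G_t\,d\W\le\|f_t\|_{1+\rho^2}\|G_t\|_2\le Kp_t^{1/(1+\rho^2)}\|G_t\|_2.
\]
Multiply (\ref{isometry}) by $\bar w$, take expectations, and apply the Cauchy--Schwarz inequality in $t$. This gives
\[
\big|\E_{\Q^h}[\bar wF(X^3)]-\E_\Q[\bar wF(X^3)]\big|\le CK\Big(\int p_t^{2/(1+\rho^2)}dt\Big)^{1/2}\le CK\sqrt m\Big(\frac m\ell\Big)^{\frac{1-\rho^2}{2+2\rho^2}}.
\]
As $F$ is arbitrary, this bounds the $L^1$-distance of the densities of $(\Q^h,X^*,\bar w)$ and $(\Q,X^*,\bar w)$. Choose $\ell$ such that the bound is at most $b^\gamma\zeta/2$. The assertion follows from (\ref{lip}), (\ref{jensen}), and $w\ge\bar w$.
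\end{proof}

\subsubsection{A criterion for comparing two drags}

Let $\eps>0$. Fix $N\ge2$ and $\rho\in(0,1)$ with $N+3\ok+6\le(1+\eps)\rho^4(N-1)$, and put
\[
b:=b(N+2\ok+4),\qquad \zeta:=\tfrac13\big(u(e^{-N-\ok-1})-u(e^{-N-\ok-2})\big).
\]
These constants are kept for the rest of the proof of Theorem~\ref{theo:main}.

\begin{lem}\label{lem:compare}
Consider two rules with drags $\Delta_1$ and $\Delta_2$, the first of which satisfies (\ref{finite}), and let $\ell>0$. Suppose that for every $T>\ell$ and every strategy under the first rule, there are a weighted path $(\Q',X',w')$ on $[0,T^*]$ with drift $\theta'$ and a generalized strategy under the second rule, in the market driven by $X'$, such that
\begin{equation}\label{criterion}
\widehat Y_{T^*}\ge e^{-\ok-1}w'\cE^{\theta'}\quad\text{and}\quad\cJ(\Q',X',w')\ge\E[u(Y_T+b)]-3\zeta.
\end{equation}
Then, $\Delta_1\le1/\ell$ implies $\Delta_2\le(1+\eps)\Delta_1$.
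\end{lem}
\begin{proof}
Let $T>\ell$ satisfy $T\Delta_1\le N$. By (\ref{finite}), there is a strategy with $\CE(Y_T)\ge e^{-N-\ok-1}$. The density $D'$ of the associated weighted path satisfies $\CE(D'+b)\ge e^{-N-\ok-2}$. By (\ref{density}) and the homogeneity of $\CE$, we get $\CE(\E[\widehat Y_{T^*}\,|\,X']+b)\ge e^{-N-2\ok-3}$. Lemma~\ref{lem:single}(ii) and Lemma~\ref{lem:floor} now yield
\[
\rho^4(T-\ell)\Delta_2\le N+3\ok+6.
\]
Take $T=N/\Delta_1$ if $\Delta_1>0$, and let $T\to\infty$ otherwise.
\end{proof}

\subsubsection{From taxes to transaction costs}

\begin{prop}\label{prop:lower}
For all $\eps,\eta^\circ>0$, there is a uniform $\delta>0$ such that $\Delta^\circ\le(1+\eps)\Delta$ whenever $\Delta\in\{\Dex,\Dtc\}$ and $\Delta\le\delta$.
\end{prop}
\begin{proof}
We verify (\ref{criterion}), first for a strategy under (ex). By Lemma~\ref{lem:single}(i), $Y_T$ is the conditional expectation of the deflated terminal wealth $Y^{(0)}_T$ of a single-lot strategy. Let $s\in(0,1/2]$ be a uniform constant that is chosen in Step~2.

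\step{Step 1 (mature lots):} A stock lot \emph{matures} when its price first reaches $P/s$. At this moment, we reset its purchasing price to $0$. Bank deposits are mature from the start. We keep the trading dates and the choice of the assets, so the resets only lower the wealth. Let $Z$ be the deflated value of the modified strategy when a share of stock $i$ is valued at
\[
\Psi_i^s:=(1-s)\Psi_i+sL.
\]
By (\ref{psi1}) and (\ref{psi3}), purchases do not change $Z$, and resets and sales do not increase it. The sale of a mature lot of stock $i$ multiplies $Z$ by $((1-s)e^{\kappa_i}+s)^{-1}\le e^{-(1-s)\kappa_i}$. Between these events, (\ref{ito}) gives
\[
dZ_t=Z_t(\theta_t\cdot dB_t-\hat\eta_t\,dt),\qquad|\theta_t+\lambda|\le\os.
\]
For a mature lot of asset $i$, one has $\theta_t=a_i$ and $\hat\eta_t=\eta_i$. For a lot that is not mature, $\Psi^s_i\le P/s$ and $\mathcal L_i\Psi_i^s\le-s\alpha rP$, so that $\hat\eta_t\ge s^2\alpha\mu_0$. The deflated terminal wealth of the modified strategy is therefore $Z_T=w\cE^\theta$, where
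\begin{equation}\label{weight}
w\le\exp\Big(-\int_0^T\hat\eta_t\,dt-(1-s)\sum_{\text{mature lots}}\kappa_i\Big).
\end{equation}
This defines a weighted path $(\Q,X,w)$ with $X=B$.

\step{Step 2 (the resets cost little):} Let $\tau_k$ be the time of the $k$-th reset, and let $Y^{(k)}$ be the deflated liquidation value if only the first $k$ resets are made. The difference $Y^{(k-1)}-Y^{(k)}$ vanishes before $\tau_k$, is at most $\frac{\alpha s}{1-\alpha}Z_{\tau_k}$ at $\tau_k$, and is a nonnegative supermartingale afterwards. Before $\tau_k$, $k-1$ mature stock lots have been sold, so that $\E[Z_{\tau_k}1_{\{\tau_k\le T\}}]\le e^{-(k-1)\uk/2}$ by Step~1. Summing over $k$, we get $\E[|Y^{(0)}_T-Z_T|]\le Cs$ with a uniform $C\ge1$. Choose $s$ with $Cs\le b^\gamma\zeta$. By (\ref{density}) and (\ref{lip}),
\begin{equation}\label{step2}
\cJ(\Q,X,w)\ge\E[u(Y_T+b)]-\zeta.
\end{equation}

\step{Step 3 (the strategy with transaction costs):} Put $\eta':=\min(\eta^\circ,s^2\alpha\mu_0)$. Call a time \emph{regular} if the lot held is mature and its asset satisfies $\eta_i\le\eta'$. At all other times, $\hat\eta_t\ge\eta'$. At regular times, let $I_t$ be the asset held. At other times, $I$ keeps its previous value, and it starts with an asset for which $\eta_i=0$. Then $\eta_{I_t}\le\min(\hat\eta_t,\eta^\circ)$ for all $t$, and each change of $I$ belongs to a different mature lot.

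On $\{w\ge s\}$, the irregular times have length at most $m:=\log(1/s)/\eta'$ by (\ref{weight}). Let $A$ consist of the irregular times until their accumulated length reaches $m$. Apply Lemma~\ref{lem:noise} with $h:=(a_{I^*}-\theta^*)1_{A^*}$, and put
\[
w':=w^{1/(1-s)}1_{\{w\ge s\}}.
\]
Since $w-w^{1/(1-s)}\le\frac s{1-s}w\log(1/w)\le s$, we have $0\le w-w'\le s$. By (\ref{lip}) and (\ref{step2}), the weighted path $(\Q^h,X^*,w')$ satisfies the second inequality in (\ref{criterion}). On $\{w'>0\}$, its drift equals $a_{I^*}$. Consider the single-lot strategy $I^*$ under (tc). Its first lot costs at most $\ok$, and (\ref{tcpath}) and (\ref{weight}) give $\widehat Y_{T^*}\ge e^{-\ok}w'\cE^{\theta^*+h}$. Thus, Lemma~\ref{lem:compare} applies with a uniform $\ell$.

For a strategy under (tc), start from (\ref{tcpath}) and call all lots mature. Then (\ref{weight}) and (\ref{step2}) hold, and Step~3 is unchanged.
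\end{proof}

\subsubsection{From transaction costs to taxes}

For the converse, the taxed investor has to earn the full value $\Psi_j$ of each new share. She does so by moving her position in small installments and setting the losses on new shares against gains on old ones. Below, we may reset purchasing prices to $0$ and disregard parts of the portfolio. Under (ex) and (nc), this only understates the proceeds, and the surplus can be left in the bank account. A position is called \emph{old} if it is a bank deposit or consists of shares of one stock with purchasing price $0$.

\begin{lem}\label{lem:move}
For every $\zeta'\in(0,1)$, there are uniform constants $\ell_0<\infty$ and $\bar\eta\in(0,1/\ell_0]$ with the following property. Let $i\ne j$ and $\eta_i,\eta_j\le\bar\eta$. Under (ex), an old position in asset $i$ with liquidation value~$1$ can be turned, by trading at finitely many dates in $[0,\ell_0)$, into an old position in asset $j$ whose deflated liquidation value at $\ell_0$ is
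\[
e^{-\kappa_j}\chi\,\cE^\theta,\quad\text{where}\quad0\le\chi\le1,\quad|\theta+\lambda|\le\os,\quad\E[\chi\cE^\theta]\ge1-\zeta'.
\]
If $i\ne0$, no net loss is realized at any date, so the same holds under (nc).
\end{lem}
\begin{proof}
For $j=0$, sell at once; it suffices that $\bar\eta\ell_0\le\zeta'$. Let $j\ne0$, and let $O_t$ be the liquidation value of what is left of the position in $i$. We use $J$ rounds of length $\ell_1$, so that $\ell_0=J\ell_1$.

At the start of a round, sell the fraction $s$ of the remaining position in $i$ and buy a lot of stock~$j$ for the proceeds $R:=sO$. Inspect this lot at the points of a grid inside the round. If its price $x$ is below its purchasing price $P$, sell it, which realizes the loss $v=R(1-x/P)$. At the same date, sell a part of the position in $i$ with liquidation value $(1-\alpha)v$. For $i\ne0$, this realizes the gain $v$, and the net gain is zero. The total proceeds are again $R$, and they are invested in a new lot of stock $j$, which is inspected in the same way. If the position in $i$ is too small for such a trade, make no further trade in this round. At the end of the round, reset the purchasing price of the lot to $0$. After the last round, disregard what is left of asset $i$.

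Let $Z$ be the deflated value of the portfolio when the position in $i$ is valued at $O$ and the shares of $j$ at $\Psi_j$. No trade changes $Z$. By (\ref{ito})--(\ref{psi3}), $Z_{\ell_0}=\chi\cE^\theta$ with $\chi\le1$ and $|\theta+\lambda|\le\os$, and the final deflated liquidation value is $e^{-\kappa_j}Z_{\ell_0}$. It remains to estimate $1-\E[Z_{\ell_0}]$.

The terms with $\eta_i$ and $\eta_j$ in (\ref{ito}) contribute at most $\bar\eta\ell_0$, and the disregarded position at most $(1-s)^J$. The remaining losses come from (\ref{psi2}) and from the resets, see (\ref{psi3}). Consider a round that starts at $t_0$, restart time and prices there, and let $\Q_0$ have the density process $e^{rt}/V_t$. Since the current lot always has total purchasing price $R$, the conditional expectation of these losses is at most
\begin{equation}\label{round}
\frac{\alpha R}{V_{t_0}}\Big(\int_0^{\ell_1}re^{-rt}\,\Q_0(S^j_t<P_t)\,dt+e^{-\mu_0\ell_1}\Big).
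\end{equation}
Summed over the rounds, the factors $R/V_{t_0}$ have expectation at most $\sum_{k\ge0}s(1-s)^k=1$.

Unless the position in $i$ runs out, $P_t$ is the minimum of $S^j$ over the grid points up to $t$. Since $S^j_t>\min_{[0,t]}S^j$ a.s., this case contributes arbitrarily little to the integral in (\ref{round}) if the grid is fine enough. The realized losses of a round add up to at most $R\log(1/\min S^j)$, so the position in $i$ can only run out if
\[
\log\Big(1\big/\min_{[0,\ell_1]}S^j\Big)>\frac{1-s}s\,\min_{[0,\ell_1]}S^i.
\]
For $\bar\eta\le1$, the logarithms of both prices have $\Q_0$-drift at least $-1-\os^2/2$ and volatility at most $\os$. Hence, for fixed $\ell_1$, the probability of this event tends to $0$ uniformly as $s\to0$. Now choose $\ell_1$, $s$, $J$, $\bar\eta$, and the grid in this order. Only the grid depends on the market.
\end{proof}

\begin{prop}\label{prop:upper}
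For every $\eps>0$, there are uniform $\bar\eta,\delta>0$ such that $\eta^\circ\le\bar\eta$ and $\Delta^\circ\le\delta$ imply $\Dex\le(1+\eps)\Delta^\circ$. If in addition $\eta_0>\eta^\circ$, then $\Dnc\le(1+\eps)\Delta^\circ$.
\end{prop}
\begin{proof}
We verify (\ref{criterion}) for a strategy in the restricted market with transaction costs. By Lemma~\ref{lem:single}(i), $Y_T$ is the density of a weighted path $(\Q,X,w)$ of the form (\ref{tcpath}), with $\eta_{I_t}\le\eta^\circ$. Put $s:=\min(b^\gamma\zeta,1/2)$. On $\{w\ge s\}$, the process $I$ changes at most $K:=\lceil2\log(1/s)/\uk\rceil$ times. Take $\ell_0$ and $\bar\eta$ from Lemma~\ref{lem:move} with $\zeta':=s/K$. Let $\bar I$ be the process $I$ frozen after its $K$-th change, and let $A$ be the union of the intervals of length $2\ell_0/\rho^4$ that start at the changes of $\bar I$. Take $\ell$ from Lemma~\ref{lem:noise} with $m:=2K\ell_0/\rho^4$.

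In the market driven by $X^*$, the taxed investor buys asset $\bar I^*_0$ and resets the purchasing price, which costs at most the factor $e^{-\ok}$. Whenever no move is in progress, $t\le T^*-\ell_0$, and her asset differs from $\bar I^*_t$, she moves to $\bar I^*_t$ as in Lemma~\ref{lem:move}. Let $\hat\theta$ be the process from that lemma during a move, and $a_i$ while she holds an old position in asset $i$. Apply Lemma~\ref{lem:noise} with $h:=(\hat\theta-a_{I^*})1_{A^*}$.

There are at most $K$ moves. Each of them starts within $\ell_0$ of a change of $\bar I^*$ and therefore lies in $A^*$. So during a move, $X^*$ has drift $\hat\theta$ under $\Q^h$. By Bayes' formula, the factor $\chi_k$ of the $k$-th move, defined as $1$ if there is none, satisfies $\E_{\Q^h}[1-\chi_k]\le\zeta'$. Consequently,
\[
w':=w1_{\{w\ge s\}}\prod_{k\le K}\chi_k
\]
satisfies $\E_{\Q^h}[w-w']\le2s$. By (\ref{lip}), $(\Q^h,X^*,w')$ satisfies the second inequality in (\ref{criterion}).

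On $\{w\ge s\}$, the investor holds $I^*_t$ outside $A^*$, so that $\theta^*+h=\hat\theta$ throughout. Different moves lead to different lots of $I$, and so their costs $\kappa_j$ are all contained in $w$. Apart from the moves, she holds an asset other than $I^*_t$ only during the last $\ell_0$ units of time, which costs at most the factor $e^{-\bar\eta\ell_0}\ge e^{-1}$. This gives the first inequality in (\ref{criterion}), and Lemma~\ref{lem:compare} applies. If $\eta_0>\eta^\circ$, then $I$ never takes the value $0$, and the same strategy works under (nc).
\end{proof}

\subsubsection{Conclusion of the proof}

We may assume $\eps\le1$. Apply the two propositions with $\eps/3$ and $\eta^\circ:=\min(\bar\eta,\eps/2)$. If $\underline\Delta:=\min(\Dex,\Dtc)$ is below a uniform threshold, they give
\begin{equation}\label{sandwich}
\underline\Delta\le\Dtc\le\Delta^\circ\le(1+\eps/3)\underline\Delta,\qquad\underline\Delta\le\Dex\le(1+\eps/3)\Delta^\circ\le(1+\eps)\underline\Delta.
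\end{equation}
This proves (a). If $\eta_0=r-\mu_0\ge\eps$, the second chain also holds for $\Dnc\ge\Dex$, which proves (b).\exit

\subsection{Proof of Theorem \ref{theo:order}}

Write $f_{p,T}:=\sum_ip_iM^i_T$ for a probability vector $p$. Then $H$ is the supremum of all $T$ such that $\CE(f_{p,T})\ge1/2$ for some $p$. Under each rule, buying and holding gives $Y_T\ge(1-\alpha)f_{p,T}$. So the upper bound follows from (\ref{super}), which is obtained by repeating this strategy. For the lower bound, let $H<\infty$.

\step{Step 1 (a test):} Put $\rho^2:=\min(1,1/(2\gamma))$ and $T:=2H/\rho^2$. By Brownian scaling and $\eta_i\ge0$, $\mathcal T_\rho f_{p,T}$ is dominated by a random variable with the law of $f_{p,2H}$. From (\ref{borell}) if $\gamma\ge1/2$, and from Jensen's inequality otherwise, we get
\[
\|f_{p,T}\|_{1/2}\le\|\mathcal T_\rho f_{p,T}\|_{1-\gamma}\le\CE(f_{p,2H})<\tfrac12 .
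\]
Thus, $\E[\min(1,f_{p,T})]\le\E[f_{p,T}^{1/2}]\le3/4$ for all $p$. The left-hand side is the minimum of $\E[1-\phi+\phi f_{p,T}]$ over all $\mathcal F_T$-measurable $\phi$ with values in $[0,1]$. By the minimax theorem, there is one such $\phi$ with
\begin{equation}\label{test}
\E[\phi M^i_T]\le\E[\phi]-\tfrac14\quad\text{for all }i.
\end{equation}

\step{Step 2 (transaction costs):} Let $F:=1-s+s\phi$, where $0<s\le\min(1/2,1-e^{-\uk/2})$. Consider a single-lot strategy under (tc), and book half of each cost $\kappa_i$ at the purchase and half at the sale. Let $R$ be the factor by which its deflated value changes during $(0,T]$. Let $i$ be its asset at the start of this window, and let $G$ be the event that the asset does not change. On $G$, one has $R\le M^i_T$. On $G^c$, a stock is bought or sold, so that $\E[R1_G]+e^{\uk/2}\E[R1_{G^c}]\le1$. By (\ref{test}), conditionally on the information at the start,
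\[
\E[FR]\le(1-s)\E[R1_G]+s\E[\phi M^i_T]+\E[R1_{G^c}]\le1-s+s\E[\phi M^i_T]\le\E[F]-\tfrac s4.
\]
The same holds in each window $(jT,(j+1)T]$ with the shifted copy $F_j$ of $F$. By Lemma~\ref{lem:single}(i), every strategy satisfies $\E[F_0\cdots F_{k-1}Y_{kT}]\le(\E[F]-s/4)^k$. The $F_j$ are independent, so the reverse H\"older inequality bounds the left-hand side from below by $\CE(Y_{kT})\|F\|_{1-1/\gamma}^k$. By Taylor's formula, $\|F\|_{1-1/\gamma}\ge\E[F]-Cs^2$, where $C$ depends only on $\gamma$. For a uniform $s$ with $Cs\le1/8$, it follows that $c(kT)\le-ks/8$. Hence $\Dtc\ge s\rho^2/(16H)$.

\step{Step 3 (taxes):} Theorem~\ref{theo:main} with $\eps=1/2$ gives $\Dex\ge\min(\delta,\Dtc/2)$. An asset with $\eta_i=0$ has $\CE(M^i_t)=e^{-\gamma|a_i|^2t/2}$, so that $H\ge\log2/(2\gamma\os^2)$. Thus, $\delta$ is also at least a uniform multiple of $1/H$. The other rules follow from Proposition~\ref{prop:basic}.\exit

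\subsection{Proof of Proposition \ref{prop:examples}}

In both parts, $\eta_i=0$ for all stocks, $\eta_0$ is bounded away from zero, and $|a_i|^2=\sigma^2(1-1/n)$.

\medskip
(i) Put $T_n:=2\log n/\sigma^2$, and let $r,q,\kappa$ denote the limits as $n\to\infty$. Fix $N\in\mathbb N$ and $\eps\in(0,1/4)$.

\step{Step 1 (lower bound under (tc)):} Let $T:=NT_n$. Consider the windows $[t,t+(1+2\eps)T_n]\subset[0,T]$ with $t\in\eps T_n\mathbb N_0$. Let $G$ be the event that no stock has a deflated price that grows by the factor $n^{1+\eps}$ or more over one of these windows. By Markov's inequality, $\PP(G^c)\le(N/\eps)n^{-\eps}\to0$.

Take a single-lot strategy and its weighted path (\ref{tcpath}), and put $\beta:=B-\int a_I\,dt$. If stock $i=I_t$ is held throughout a window $[t,t']$, then
\[
\log(M^i_{t'}/M^i_t)=(1+2\eps)(1-1/n)\log n+a_{I_t}\cdot(\beta_{t'}-\beta_t).
\]
Under $\Q$, the last term has mean zero and variance $O(\log n)$. So the $\Q$-probability that $G$ occurs and some stock lot is held longer than $(1+3\eps)T_n$ tends to zero, uniformly in the strategy. If no stock lot is held that long, then $w\le e^{-\kappa N/(1+3\eps)}+o(1)$, because time in the bank account costs $\eta_0\ge\ok/T_n$ for large $n$. By Lemma~\ref{lem:single}(i), every strategy satisfies $\E[Y_T1_G]\le e^{-\kappa N/(1+3\eps)}+o(1)$. Jensen's inequality on $G$ and the uniform integrability of $u(Y_T)^+$ give $c(T)\le-\kappa N/(1+3\eps)+o(1)$. Use (\ref{finite}), and let $N\to\infty$ and $\eps\to0$. This yields $\liminf T_n\Dtc\ge\kappa$.

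\step{Step 2 (a group of stocks):} Fix $J\in\mathbb N$ and $K>0$. Invest equal amounts in $\lfloor n/(2J)\rfloor$ stocks at time $t$. At the points of a fixed grid of $[t,t+K]$, sell and rebuy each stock that shows a loss, reinvesting the credit in the same stock. Such a trade multiplies the number of shares by $1-\alpha+\alpha P/x\ge(P/x)^\alpha$. In total, it is multiplied by at least $\xi^i:=(\min S^i/S^i_t)^{-\alpha}$, the minimum being taken over the grid.

Let $\widetilde M^i_t:=e^{\sigma B^i_t-\sigma^2t/2}$. The ratio $M^i/\widetilde M^i$ is the same for all stocks and tends to $1$ in probability, uniformly on $[0,NT_n]$. Let $K\le t'-t\le(1-\eps)T_n$. Given $B^0$, the variables $\xi^i\widetilde M^i_{t'}/\widetilde M^i_t$ are i.i.d. Their conditional mean $\bar\xi_t\ge1$ depends only on the increments of $B^0$ in $[t,t+K]$ and has bounded variance. Their moments of order $1+\eps$ are $O(n^{\eps(1-\eps^2)})$. The inequality of von Bahr and Esseen~\cite{vbe} states that $\E|\sum_i U_i|^p\le2\sum_i\E|U_i|^p$ for independent centered $U_i$ and $1\le p\le2$. It shows that the average over the group differs from $\bar\xi_t$ by a term that tends to zero in $L^{1+\eps}$. Thus, from $t$ to $t'$, the deflated market value of the group grows at least by the factor $\bar\xi_t(1-o_\PP(1))$.

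Under the measure with density $\widetilde M^i$, the process $\log S^i$ has variance rate $v=\nu^2+\sigma^2$, and its drift tends to $r+v/2$. With this drift, minus its overall minimum is exponential with parameter $1+q$. Hence, for large $K$, a fine grid, and large $n$, $\E[\bar\xi_t]$ is arbitrarily close to
\begin{equation}\label{meanxi}
\frac{1+q}{1+q-\alpha}=\frac{e^{-\kappa}}{1-\alpha}.
\end{equation}

\step{Step 3 (upper bound for taxes):} Form two disjoint families, each of $J$ disjoint groups, and start with equal amounts in the stocks of the first family. Let $T:=N(1-2\eps)T_n$. For $k=1,\ldots,N-1$, change the family as follows. At each time $kT/N+jK$, $j=0,\ldots,J-1$, sell the fraction $1/J$ of the shares held just before $kT/N$, and invest the proceeds in a new group of the other family as in Step~2. No stock ever has two lots, so (ex), (av), and (fifo) coincide for this strategy.

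Proceeds are at least $1-\alpha$ times the market value. By Step~2,
\[
Y_T\ge(1-o_\PP(1))(1-\alpha)\prod_{k=1}^{N-1}\Big(\frac{1-\alpha}J\sum_{j=0}^{J-1}\bar\xi_{kT/N+jK}\Big),
\]
and the variables $\bar\xi$ in this formula are i.i.d. Choose $K$ and the grid according to (\ref{meanxi}), then $J$ large, and then $n$ large. By Chebyshev's inequality, $Y_T\ge e^{-N\kappa-\ok-1}$ with probability arbitrarily close to one. With $N':=N\kappa+\ok+2$, we can therefore achieve $\CE(Y_T+b(N'))\ge e^{-N'}$. Lemma~\ref{lem:floor} gives $T\Delta\le N\kappa+2\ok+4$, and hence $\limsup T_n\Delta\le\kappa$ under these three rules. Together with Step~1, Theorem~\ref{theo:main}, and Proposition~\ref{prop:basic}, this proves (i).

\medskip
(ii) By (\ref{sandwich}) and its analogue for (nc), it suffices to show that the drag under (tc) without the bank account equals $\sigma^2y^2/4$, where $y:=\tanh(z/2)$. This is a symmetric case of~\cite{tka}, and we include the verification. Let $x_1,x_2$ be the deflated market values of the two positions, and put $\xi:=\log(x_1/x_2)$. Between trades, $\xi$ is a driftless Brownian motion with variance rate $2\sigma^2$, and $\frac12\log(x_1x_2)$ has drift $-\sigma^2/4$. For $|\xi|\le\sinh z=2y/(1-y^2)$, define
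\[
\Phi(x_1,x_2):=\tfrac12\log(x_1x_2)+\tfrac18(1-y^2)\xi^2 .
\]
In this band, $\Phi$ has drift $-\sigma^2y^2/4$, and
\[
\log(\partial_2\Phi/\partial_1\Phi)=\xi-2\,{\rm artanh}(y\xi/\sinh z)
\]
increases from $-\kappa$ to $\kappa$. Extend $\Phi$ continuously by $\log(e^{-\kappa}x_1+x_2)+{\rm const}$ for $\xi>\sinh z$, and symmetrically for $\xi<-\sinh z$. The extension is $C^1$, and $\Phi-\log(x_1+x_2)$ is bounded. Outside the band, the drift of $\Phi$ is $-\frac{\sigma^2}4(2x_1\partial_1\Phi-1)^2\le-\sigma^2y^2/4$, with equality at the boundary.

No trade increases $\Phi$, so the drag is at least $\sigma^2y^2/4$. Trading back to the boundary of the band leaves $\Phi$ unchanged, and the drift is a bounded continuous function of $\xi$. Doing so at the points of finer and finer grids shows that the drag equals $\sigma^2y^2/4$.\exit

\begin{thebibliography}{99}

\bibitem{ast} Akian, M., Sulem, A., and Taksar, M.~I. (2001). Dynamic optimization of long-term growth rate for a portfolio with transaction costs and logarithmic utility. \textit{Mathematical Finance}, 11(2), 153--188.

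\bibitem{bbm} Ben Arous, G., Bogachev, L.~V., and Molchanov, S.~A. (2005). Limit theorems for sums of random exponentials. \textit{Probability Theory and Related Fields}, 132, 579--612.

\bibitem{bst} Ben Tahar, I., Soner, H.~M., and Touzi, N. (2010). Merton problem with taxes: characterization, computation, and approximation. \textit{SIAM Journal on Financial Mathematics}, 1(1), 366--395.

\bibitem{bbl} Bernard, M., Bouchaud, J.-P., and Le Doussal, P. (2025). A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189.

\bibitem{bcdq} Bian, B., Chen, X., Dai, M., and Qian, S. (2021). Penalty method for portfolio selection with capital gains tax. \textit{Mathematical Finance}, 31(3), 1013--1055.

\bibitem{borell} Borell, C. (1982). Positivity improving operators and hypercontractivity. \textit{Mathematische Zeitschrift}, 180, 225--234.

\bibitem{cp} Cadenillas, A. and Pliska, S.~R. (1999). Optimal trading of a security when there are taxes and transaction costs. \textit{Finance and Stochastics}, 3(2), 137--165.

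\bibitem{ccd} Cai, J., Chen, X., and Dai, M. (2018). Portfolio selection with capital gains tax, recursive utility, and regime switching. \textit{Management Science}, 64(5), 2308--2324.

\bibitem{con} Constantinides, G.~M. (1983). Capital market equilibrium with personal tax. \textit{Econometrica}, 51(3), 611--636.

\bibitem{du} DeMiguel, V. and Uppal, R. (2005). Portfolio investment with the exact tax basis via nonlinear programming. \textit{Management Science}, 51(2), 277--290.

\bibitem{derrida} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \textit{Physical Review B}, 24, 2613--2626.

\bibitem{dimk} Dimitrov, A. and K\"uhn, C. (2026). Optimal investment under capital gains taxes. arXiv:2602.15177.

\bibitem{dl} Dumas, B. and Luciano, E. (1991). An exact solution to a dynamic portfolio choice problem under transactions costs. \textit{Journal of Finance}, 46(2), 577--595.

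\bibitem{dk} Dybvig, P. and Koo, H. (1996). Investment with taxes. Working paper, Washington University, St.~Louis.

\bibitem{hiw} Haugh, M., Iyengar, G., and Wang, C. (2016). Tax-aware dynamic asset allocation. \textit{Operations Research}, 64(4), 849--866.

\bibitem{jkt} Jouini, E., Koehl, P.-F., and Touzi, N. (1999). Optimal investment with taxes: an optimal control problem with endogenous delay. \textit{Nonlinear Analysis}, 37, 31--56.

\bibitem{kkl} Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. \textit{Proceedings of the 29th Symposium on Foundations of Computer Science}, 68--80.

\bibitem{kuehn} K\"uhn, C. (2019). How local in time is the no-arbitrage property under capital gains taxes? \textit{Mathematics and Financial Economics}, 13. arXiv:1802.06386.

\bibitem{ksu} K\"uhn, C., Surya, B.~A., and Ulbricht, B. (2015). Optimal selling time of a stock under capital gains taxes. arXiv:1501.00026.

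\bibitem{ku} K\"uhn, C. and Ulbricht, B. (2015). Modeling capital gains taxes for trading strategies of infinite variation. \textit{Stochastic Analysis and Applications}, 33. arXiv:1309.7368.

\bibitem{leland} Leland, H.~E. (1999). Optimal portfolio management with transactions costs and capital gains taxes. Working paper, University of California, Berkeley.

\bibitem{nelson} Nelson, E. (1973). The free Markoff field. \textit{Journal of Functional Analysis}, 12, 211--227.

\bibitem{scb} Schaller, M., Cederberg, D., and Boyd, S. (2026). Tax-aware asset disposition policy via convex optimization. arXiv:2612.23247.

\bibitem{tka} Taksar, M., Klass, M.~J., and Assaf, D. (1988). A diffusion model for optimal portfolio selection in the presence of brokerage fees. \textit{Mathematics of Operations Research}, 13(2), 277--294.

\bibitem{vbe} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \textit{Annals of Mathematical Statistics}, 36, 299--303.

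\end{thebibliography}
\end{document}
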